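# The Asymptotically Sharp Triggering Threshold of High-Gain Analytic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small the relative threshold $\gamma$ in the event-triggered rule of Zheng, Yi, Lu and Chen must be when the sigmoids are steep. Their convergence condition depends on the trajectory, and it is exponentially small in the gain once neurons saturate. Let $\kappa$ be the loop gain of the network, which grows linearly with the gain of the neurons. We prove that every trajectory converges if $\gamma<1/\sqrt{1+\kappa^2}$. In the worst case over networks of all sizes, this bound is exact up to a factor $1+o(1)$ as $\kappa\to\infty$: slightly above it, an open set of trajectories can oscillate forever. No positive threshold serves all three-neuron Hopfield networks with self-connections. Typical costs behave better. For a fixed analytic cost, fixed self-inhibitions, gains in fixed proportions and almost every input vector, a single threshold gives convergence at every gain. A quartic example shows that "almost every" cannot be dropped.

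## I. Introduction

A recurrent network can serve as an optimizer only if its state settles, and for discrete problems it has to settle at high gain. We study the model

$$\dot x=-Dx-\nabla f(y)+\theta,\qquad y_i=g(\lambda_ix_i),\qquad g(u)=\frac1{1+\mathrm e^{-u}}.\tag{1}$$

Here $x,\theta\in\mathbb R^n$, the matrices $D=\mathrm{diag}(d_i)$ and $\Lambda=\mathrm{diag}(\lambda_i)$ are positive, and $f$ is real analytic. Quadratic $f$ gives the symmetric Hopfield network [1]. Its use for minimization at high gain is analyzed in [2]. Forti and Tesi [3] proved that (1) is absolutely stable: all trajectories converge, whatever the parameters.

Zheng, Yi, Lu and Chen [4] (see also [5]) let each neuron hold its synaptic input between events. Their rule keeps the holding error below $\gamma\|\dot x\|$, a relative criterion in the tradition of [6]. They obtain convergence under a condition which, with the best choice of its free constant, reads

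$$\gamma^2<\frac{\inf_{i,t}\lambda_ig'(\lambda_ix_i(t))}{\sup_{i,t}\lambda_ig'(\lambda_ix_i(t))}.\tag{2}$$

Suppose that all gains equal $\lambda$, some neuron crosses zero, and some neuron reaches $|x_i|\ge1$. Then (2) requires $\gamma<2\mathrm e^{-\lambda/2}$, which is below $10^{-21}$ at $\lambda=100$. Yet the optimization experiment in [4] uses $\gamma=0.5$ with gains up to $100$. How does the true stability threshold depend on the gain?

The answer involves the largest slope $p$ and the *loop gain* $\kappa$:

$$p=\frac14\max_i\lambda_i,\qquad \kappa=p\max_{y\in[0,1]^n}\big\|D^{-1}\nabla^2f(y)\big\|.$$

1. Every trajectory converges if $\gamma<1/\sqrt{1+\kappa^2}$ (Theorem 1). The smallest slope plays no role.
2. The worst-case threshold over all networks is $(1+o(1))/\kappa$ as $\kappa\to\infty$ (Theorem 2). The oscillations that show this are generated by the rule of [4] itself.
3. Fix $f$, $D$ and the ratios of the gains. For almost every $\theta$, the threshold can be chosen independently of the gain (Theorem 3).

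The closest earlier results concern other perturbations of (1). For transmission delays, stability margins inversely proportional to the gain are given in [7], [8]. For asymmetric perturbations of the weights, [9] shows that high gain makes the margin very small in a class of third-order networks. Later event-triggered work on nonconvex optimization, such as [10], uses thresholds that decay in time. We know of no earlier bound for the present rule that is polynomial in the gain, and of no converse.

Section II sets up the rule. Section III proves the worst-case law, and Section IV treats typical costs. Two explicit networks are given in Section V, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $Q=[0,1]^n$. Scalar functions act on vectors entrywise.

## II. Preliminaries and Problem Formulation

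Put $E(y)=f(y)-\theta^\top y$, and let $G(x)=-Dx-\nabla E(y)$ be the vector field of (1). If neuron $i$ is triggered at times $0=t^i_0<t^i_1<\cdots$, the network obeys

$$\dot x_i=F_i:=-d_ix_i-\partial_iE\big(y(t^i_k)\big),\qquad t^i_k\le t<t^i_{k+1}.\tag{3}$$

The holding error is $e=F-G(x)$, and $\tau_i=t-t^i_k$ is the age of neuron $i$. Given $\gamma\in(0,1)$ and $T>0$, the rule of [4] is

$$t^i_{k+1}=\min\Big\{t^i_k+T,\ \inf\{t>t^i_k:|e_i|>\gamma\Psi_i\}\Big\},\qquad \Psi_i=\frac{\mathrm e^{-d_i\tau_i}\,\|F\|}{\big(\sum_j\mathrm e^{-2d_j\tau_j}\big)^{1/2}}.\tag{4}$$

A triggering changes every $\Psi_j$. The rule is then applied again at the same instant, so events may come in cascades. Nothing below depends on the order within a cascade.

**Definition 1.** A trajectory of (3) on $[0,\infty)$, with finitely many events in bounded intervals, is *$\gamma$-admissible* if $\|e\|\le\gamma\|F\|$ between events.

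**Definition 2.** Under rule (4), the network is *almost surely stable* if almost every initial value leads to an equilibrium. It is *oscillatory* if the trajectories from some nonempty open set of initial values have no limit.

Let $M=\max_Q\|\nabla E\|$. Since $|F_i+d_ix_i|\le M$, every trajectory of (3) is bounded and

$$\limsup_{t\to\infty}\|F\|\le2\sqrt n\,M.\tag{5}$$

Between events, an admissible trajectory satisfies

$$(1-\gamma)\|F\|\le\|G\|\le(1+\gamma)\|F\|.\tag{6}$$

In particular, $\|e\|\le2\gamma\|G\|$ when $\gamma\le1/2$.

**Lemma 1.** *For every initial value, rule (4) generates a $\gamma$-admissible trajectory on $[0,\infty)$. At every instant, and at every stage of a cascade,*

$$\Psi_i\ge\frac{1-\gamma}{1+\gamma}\,\frac{\mathrm e^{-d_i\tau_i}}{\sqrt n}\,\|G\|.\tag{7}$$

*Proof.* Consider an initial interval containing finitely many events. Since $\sum_i\Psi_i^2=\|F\|^2$, we have $\|e\|\le\gamma\|F\|$ between events. A cascade at time $t$ sets some entries of $e$ to zero, so it changes $F$ by at most $\gamma\|F(t^-)\|$. Together with (6), this gives (7).

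Let $K=(1+\kappa)\max_id_i/(1-\gamma)$. Between events, $\|\dot G\|$ and $\|\dot e\|$ are at most $K\|G\|$. As $G(x(t))$ is continuous, Gronwall's inequality yields

$$|e_i(t)|\le(\mathrm e^{K\tau_i}-1)\,\|G(x(t))\|.$$

If $G(x(0))=0$, the trajectory is constant and events occur only at multiples of $T$. Otherwise $G$ never vanishes, and (7) gives a constant $\tau_*>0$ such that $|e_i|<\gamma\Psi_i$ whenever $\tau_i<\tau_*$. Consecutive events of a neuron are thus at least $\min\{\tau_*,T\}$ apart, and the trajectory continues for all time. ∎

**Lemma 2** (Łojasiewicz [11]). *If $V$ is real analytic near $x^*$, there are $c>0$ and $\vartheta\in(0,1)$ such that $|V(x)-V(x^*)|^\vartheta\le c\|\nabla V(x)\|$ on a ball centered at $x^*$.*

## III. The Worst-Case Threshold

### A. Convergence below the inverse loop gain

**Theorem 1.** *If $\gamma<1/\sqrt{1+\kappa^2}$, every $\gamma$-admissible trajectory has finite length and converges to an equilibrium. In particular, this holds under rule (4) for every $T>0$ and every initial value.*

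**Remark 1.** The condition can be checked from the parameters alone. On a trajectory whose slopes are all nearly equal, (2) may allow a larger $\gamma$. However, the infimum of the right-hand side of (2) over initial values is zero.

The argument in [4] uses the energy

$$L(x)=E(y)+\sum_i\frac{d_i}{\lambda_i}\int_{1/2}^{y_i}g^{-1}(u)\,\mathrm du,$$

which hardly registers the motion of a saturated neuron. We add a quadratic form in the vector field, a device that goes back to Krasovskii and to Brayton and Moser [12]:

$$V=\frac{\kappa^2}{p}L+\frac12G^\top D^{-1}G.$$

**Proposition 1.** *Between events, every trajectory of (3) satisfies*

$$2\dot V\le(1+\kappa^2)\|e\|^2-\|F\|^2.$$

*Proof.* Let $P=\mathrm{diag}(\lambda_ig'(\lambda_ix_i))$ and $w=PF/p$. Since $0<P\le pI$, we have $F^\top w\ge\|w\|^2$. Also $\nabla L=-PG$, so

$$\frac{\dot L}{p}=-F^\top w+e^\top w\le\frac12\|e\|^2-\frac12\|w\|^2.$$

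Next, $\dot G=-DF-p\nabla^2f(y)w$ and $2G^\top F=\|F\|^2+\|G\|^2-\|e\|^2$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\,\frac12G^\top D^{-1}G\le-G^\top F+\kappa\|G\|\|w\|\le\frac12\|e\|^2-\frac12\|F\|^2+\frac{\kappa^2}2\|w\|^2.$$

Add $\kappa^2$ times the first estimate to the second. ∎

*Proof of Theorem 1.* By Proposition 1, $\dot V\le-c_1\|F\|^2$ with $c_1>0$. The function $V$ is analytic, and along the bounded trajectory $\|\nabla V\|\le c_2\|G\|\le2c_2\|F\|$. Hence $-\dot V\ge c_3\|\nabla V\|\|\dot x\|$, and the finite-length argument of [3], [13] applies. We include it.

Let $x^*$ be a limit point, so that $V(x(t))$ decreases to $V^*=V(x^*)$. If $V^*$ is reached in finite time, the trajectory is constant afterwards. Otherwise, inside the ball of Lemma 2,

$$\|\dot x\|\le-c_4\frac{\mathrm d}{\mathrm dt}(V-V^*)^{1-\vartheta}.$$

Start at a time when $\|x-x^*\|+c_4(V-V^*)^{1-\vartheta}$ is less than the radius of that ball. Integration shows that the trajectory stays in the ball and has finite length. Thus $x(t)\to x^*$. Finally, $\int_0^\infty\|G\|\,\mathrm dt<\infty$ by (6), so $G(x^*)=0$. ∎

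### B. Oscillation above the inverse loop gain

Fix $T>0$. Let $\Gamma(\bar\kappa)$ be the supremum of those $\bar\gamma<1$ for which every network with $\kappa\le\bar\kappa$, of any size, is almost surely stable for all $\gamma<\bar\gamma$.

**Theorem 2.** *For all $T,\varepsilon>0$ there are an integer $n$ and a number $\gamma_0>0$ with the following property. For every sufficiently large $\bar\kappa$, some $n$-neuron network with polynomial cost and $\kappa\le\bar\kappa$ is oscillatory for all $\gamma\in[(1+\varepsilon)/\bar\kappa,\gamma_0]$. Consequently,*

$$\lim_{\bar\kappa\to\infty}\bar\kappa\,\Gamma(\bar\kappa)=1.$$

**Remark 2.** The networks consist of *core* neurons and saturated *readout* neurons. The core drives the readouts strongly. Although the weights are symmetric, the readouts send almost nothing back through their outputs. Their velocities do enter $\|F\|$, and so they raise the thresholds of the core neurons. The core is then refreshed only every $T$ time units, and it keeps oscillating.

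Two propositions make up the proof. The first describes this mechanism, and the second optimizes the core.

Let $\sigma(u)=g(4u)-\frac12=\frac12\tanh2u$. Put $\sigma_\eta(u)=\sigma(\eta u)/\eta$ for $\eta>0$, and $\sigma_0(u)=u$. Fix $m<n$, a polynomial $\Phi$ on $\mathbb R^m$, a matrix $B\in\mathbb R^{(n-m)\times m}$, a positive diagonal matrix $D_r$ of order $n-m$, and $\eta_0\in[0,1]$. The periodically sampled system

$$\dot\zeta=-\zeta+\nabla\Phi\big(\sigma_{\eta_0}(\zeta(kT))\big),\qquad kT\le t<(k+1)T,\tag{8}$$

has the time-$T$ map

$$\Pi(\zeta)=\mathrm e^{-T}\zeta+(1-\mathrm e^{-T})\nabla\Phi(\sigma_{\eta_0}(\zeta)).$$

We make two assumptions.

- **(H1)** System (8) has a nonconstant solution $\bar\zeta$ of period $NT$, with $N$ an integer, and the Jacobian of $\Pi^N$ at $\bar\zeta(0)$ has spectral radius less than $1$.
- **(H2)** With $\bar s=\sigma_{\eta_0}(\bar\zeta)$, the unique periodic solution $\bar\rho$ of $\dot\rho=-D_r\rho+B\dot{\bar s}$ never vanishes.

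Define

$$a=\sup_t\big\|\nabla\Phi(\bar s(t))-\nabla\Phi(\bar s(T\lfloor t/T\rfloor))\big\|_\infty,\qquad b=\min_t\|\bar\rho(t)\|,\qquad C_*=\frac{\sqrt n\,\mathrm e^Ta}{b}.$$

Split $x=(x_c,x_r)$ into $m$ core and $n-m$ readout coordinates, and write $s=y_c-\frac12\mathbf 1$. Consider the network

$$\Lambda=4pI,\qquad D=\mathrm{diag}(I_m,D_r),\qquad E(y)=-\frac{\eta^2}{p}\Phi(s/\eta)+y_r^\top(\Theta\mathbf 1-Bs).\tag{9}$$

**Proposition 2.** *Assume (H1) and (H2), and let $C>C_*$. Let $\eta=\eta(p)\in[1/p,1]$ tend to $\eta_0$ as $p\to\infty$. There are $\Theta,\gamma_0,p_0>0$ such that (9) is oscillatory whenever $p\ge p_0$ and $C/p\le\gamma\le\gamma_0$.*

*Proof.* Use the coordinates

$$\zeta=\frac{p}{\eta}x_c,\qquad \rho=\frac{G_r}{\eta}=\frac{-D_rx_r-\Theta\mathbf 1+Bs}{\eta}.$$

The map $x\mapsto(\zeta,\rho)$ is a homeomorphism of $\mathbb R^n$, and $s=\eta\sigma_\eta(\zeta)$. Let $\mu\in(0,1/2)$ be small and put $\gamma_0=\mu$. The constants in $O(\cdot)$ below do not depend on $\mu$, $p$, $\gamma$ or $t$.

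By (H1), there is a norm in which $\Pi^N$ is a contraction near $\bar\zeta(0)$. Let $\mathcal U$ be a small open ball about $\bar\zeta(0)$ in this norm. We take the open set of initial values given by

$$\zeta(0)\in\mathcal U,\qquad\|\rho(0)-\bar\rho(0)\|<\mu.$$

*The readouts stay saturated.* Set $\Theta=\sqrt m\|B\|+\|\bar\rho(0)\|+1+\|D_r\|$. Each readout $j$ starts with $x_j\le-1$, and its held input is always at most $-d_j$. Thus $x_j\le-1$ and $0<y_j\le\mathrm e^{-4p}$ for all time.

*The core follows the cycle.* Let $t_1\le\infty$ be the first time outside $T\mathbb Z$ at which a core neuron is triggered. Before $t_1$,

$$\dot\zeta=-\zeta+\nabla\Phi\big(\sigma_\eta(\zeta(kT))\big)+\frac p\eta B^\top y_r(kT),\qquad k=\lfloor t/T\rfloor.$$

The last term is $O(p^2\mathrm e^{-4p})$, and $\sigma_\eta\to\sigma_{\eta_0}$ in $C^1$ on bounded sets. The map $\Pi^N$ sends $\mathcal U$ into a smaller concentric ball. Hence, for large $p$, any $N$ consecutive perturbed steps send $\mathcal U$ into itself. Choosing first $\mathcal U$ small and then $p$ large, we obtain

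$$\|\zeta-\bar\zeta\|+\|\dot\zeta-\dot{\bar\zeta}\|\le\mu\quad\text{on }[0,t_1).$$

On that interval it follows that

$$\|e_c\|_\infty\le\frac\eta p\big(a+O(\mu)\big),\qquad\|G_c\|=O(\eta/p).\tag{10}$$

*The readouts keep moving.* Whatever their own triggering times are,

$$\dot\rho=-D_r\Big(\rho+\frac{e_r}{\eta}\Big)+B\frac{\mathrm d}{\mathrm dt}\sigma_\eta(\zeta).$$

Put $\Delta=\rho-\bar\rho$. From $\|e\|\le2\mu\|G\|$ and (10),

$$\dot\Delta=-D_r\Delta+O(\mu)(1+\|\Delta\|).$$

For small $\mu$ this gives $\|\Delta\|=O(\mu)$. Hence $\|G\|\ge\eta(b-O(\mu))$ on $[0,t_1)$.

*The core is never triggered early.* Suppose that $t_1<\infty$. By continuity of $G$ and by (7), every core neuron satisfies, at every stage of the cascade at $t_1$,

$$\gamma\Psi_i\ge\frac\eta p\cdot\frac{C\mathrm e^{-T}}{\sqrt n}\big(b-O(\mu)\big).$$

Since $C>C_*$, this strictly exceeds the error bound in (10) when $\mu$ is small. The core ages are less than $T$, so no core neuron is triggered at $t_1$, a contradiction.

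Thus $t_1=\infty$, and $\zeta$ stays within $\mu$ of the nonconstant periodic function $\bar\zeta$. For small $\mu$, it has no limit. ∎

**Proposition 3.** *For every $\varepsilon>0$ one can choose $T,m,n,\Phi,B$, with $\|B\|=1$, $D_r=I$ and $\eta_0=0$, so that (H1) and (H2) hold and $C_*<1+\varepsilon$.*

*Proof.* Rule (4) divides the tolerance among all neurons. We therefore need a cycle on which nearly all core neurons move at nearly the same speed, and which few readouts suffice to observe.

*A closed curve.* Fix a small $\mu>0$. Let $\varphi$ be a Fejér mean of $\operatorname{sign}(\sin t)$, of degree at most $\nu$, whose root mean square is at least $1-\mu$. It has zero mean and a nonzero first harmonic, and $|\varphi|\le1$. Choose $m>2\nu/\mu$, put $n=m+2\nu$, and choose $\omega>0$ with $\omega\max|\varphi'|\le\mu$. Let $z(t)\in\mathbb R^m$ be the periodic curve of zero mean with

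$$\dot z_i(t)=\varphi(\omega t+2\pi i/m).$$

It lies in the span of the $2\nu$ orthogonal vectors $(\cos(2\pi ji/m))_i$ and $(\sin(2\pi ji/m))_i$, $1\le j\le\nu$. Normalize these vectors and take them as the rows of $B$. Since $\varphi^2$ has degree less than $m$, its average over $m$ equally spaced points equals its mean. Therefore

$$\|\dot z\|_\infty\le1,\qquad\|B\dot z\|=\|\dot z\|\ge(1-\mu)\sqrt m,\qquad\|\ddot z\|\le\mu\sqrt m.\tag{11}$$

*An inscribed polygon.* For large $N$, put

$$T=\frac{2\pi}{\omega N},\qquad\delta=1-\mathrm e^{-T},\qquad z^k=z(kT),\qquad v^k=\frac{z^{k+1}-z^k}{\delta}.$$

Then $v^k=\dot z(kT)+O(T)$. From here on, the constants in $O(\cdot)$ do not depend on $N$. The projection onto the plane of the two vectors with $j=1$ maps the points $z^k$ to the successive vertices of a regular $N$-gon. So we can choose $\ell\in(0,T^2]$ such that the closed balls of radius $\ell$ about $z^0,\dots,z^{N-1}$ are disjoint, and each edge $[z^k,z^{k+1}]$ meets only the balls at its endpoints.

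*A potential.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|u\chi'(u)|\le T$. A fixed smooth step evaluated at $T\log u$ has these properties. Define $\Phi=\frac12\|\zeta\|^2+U$, where

$$U(\zeta)=\sum_{k=0}^{N-1}\chi\Big(\frac{\|\zeta-z^k\|}{\ell}\Big)\Big[(v^k)^\top(\zeta-z^k)-\frac{\|\zeta-z^k\|^2}{2\delta}\Big].$$

Then $\Pi(\zeta)=\zeta+\delta\nabla U(\zeta)$. Thus $\Pi(z^k)=z^{k+1}$, and the Jacobian of $\Pi$ vanishes at each $z^k$. This proves (H1). The solution $\bar\zeta$ runs along the polygon, with

$$\dot{\bar\zeta}(t)=\mathrm e^{-(t-kT)}v^k=\dot z(t)+O(T),\qquad kT\le t<(k+1)T.$$

*The constants.* In the $k$th ball, $\nabla U=\chi v^k+O(T)$, because $\ell/\delta=O(T)$ and $|u\chi'(u)|\le T$. Outside the balls, $\nabla U=0$. Since $v^{k+1}=v^k+O(T)$, each point $\zeta$ of the $k$th edge satisfies

$$\nabla\Phi(z^k)-\nabla\Phi(\zeta)=(1-c)v^k+O(T)$$

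for some $c\in[0,1]$. Hence $a\le1+O(T)$. Moreover,

$$\bar\rho(t)=\int_0^\infty\mathrm e^{-u}B\dot{\bar\zeta}(t-u)\,\mathrm du,$$

so (11) gives $\|\bar\rho-B\dot z\|\le\mu\sqrt m+O(T)$ and $b\ge(1-2\mu)\sqrt m-O(T)$. For large $N$, (H2) holds and

$$C_*\le\frac{\sqrt{1+\mu}}{1-2\mu}+O(T).$$

Choose $\mu$, and then $N$, so that this is less than $1+\varepsilon$.

Finally, approximate $\Phi$ by a polynomial in the $C^2$ norm on a large ball. The Jacobian of $\Pi^N$ at $z^0$ is zero, so this fixed point persists and remains attracting. The numbers $a$ and $b$ change by arbitrarily little, and the strict inequality is preserved. ∎

*Proof of Theorem 2.* Take the data of Proposition 3 and $C\in(C_*,1+\varepsilon)$. Apply Proposition 2 with $\eta=1/\log p$. For the network (9), $D=I$ and

$$p\nabla^2E=-\begin{pmatrix}\nabla^2\Phi(s/\eta)&pB^\top\\ pB&0\end{pmatrix}.$$

On $Q$, the upper left block is bounded by a polynomial in $\log p$. Thus $\kappa\le p+o(p)$. Put $p=C\bar\kappa/(1+\varepsilon)$. For large $\bar\kappa$ we have $\kappa\le\bar\kappa$, and $C/p=(1+\varepsilon)/\bar\kappa$.

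This proves the first assertion for one value of $T$. Multiplying $D$ and $E$ by $c>0$ and dividing $T$ by $c$ only rescales time in (3) and (4), and it leaves $\kappa$ unchanged. So the assertion holds for every $T$. Together with Theorem 1, it gives

$$\frac1{\sqrt{1+\bar\kappa^2}}\le\Gamma(\bar\kappa)\le\frac{1+\varepsilon}{\bar\kappa}$$

for all large $\bar\kappa$. ∎

## IV. A Gain-Independent Threshold for Typical Costs

In optimization, the cost stays fixed while the gain grows. For $y\in Q$, let $S(y)=\{i:0<y_i<1\}$. Let $\mathcal K$ be the set of points $y\in Q$ with $\partial_iE(y)=0$ for all $i\in S(y)$. It contains every vertex of $Q$.

**Definition 3.** The function $E$ is *nondegenerate* if, at each $y\in\mathcal K$, the principal submatrix of $\nabla^2E(y)$ indexed by $S(y)$ is invertible (or empty), and $\partial_jE(y)\ne0$ for all $j\notin S(y)$.

**Theorem 3.** *Fix $D$, a positive diagonal matrix $\Lambda_0$, and a nondegenerate $E$. There is $\gamma_0>0$ such that, for every $\lambda>0$, every $\gamma_0$-admissible trajectory of the network with $\Lambda=\lambda\Lambda_0$ converges to an equilibrium.*

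*For all sufficiently large $\lambda$, the convergence is exponential with an exponent independent of $\lambda$, and the limiting output is within $O(1/\lambda)$ of a Karush–Kuhn–Tucker (KKT) point of $E$ on $Q$.*

*For each $f$, the function $E=f-\theta^\top y$ is nondegenerate for almost every $\theta$.*

**Remark 3.** The theorem covers rule (4) for all $\gamma\le\gamma_0$ and $T>0$. It supports the practice in [4] of keeping $\gamma$ fixed while the gain increases. It does not certify the particular value $0.5$.

**Proposition 4.** *For almost every $\theta$, the function $E$ is nondegenerate. If $E$ is nondegenerate, then $\mathcal K$ is finite.*

*Proof.* Fix an open face of $Q$ with free coordinates $S$. The Hessian condition can fail on it only if $\theta_S$ is a critical value of $y_S\mapsto\nabla_Sf$. These values form a null set by Sard's theorem [14]. The condition for $j\notin S$ can fail only if $(\theta_S,\theta_j)$ lies in the image of the face under $(\nabla_Sf,\partial_jf)$. This image is null in $\mathbb R^{|S|+1}$. There are finitely many faces, so the first claim follows.

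The set $\mathcal K$ is the common zero set of the functions $y_i(1-y_i)\partial_iE$, so it is compact. Let $y^\circ\in\mathcal K$. Since $\partial_jE(y^\circ)\ne0$ for $j\notin S(y^\circ)$, nearby points of $\mathcal K$ lie on the same face. By the inverse function theorem on that face, $y^\circ$ is isolated. ∎

The next step is the familiar trapping argument for perturbed gradient-like flows; compare [15].

**Proposition 5.** *Let $E$ be nondegenerate and $r>0$. If $\gamma+1/\lambda$ is small enough, the output of every $\gamma$-admissible trajectory eventually stays within distance $r$ of a single point of $\mathcal K$.*

*Proof.* Write $\Lambda_0=\mathrm{diag}(q_i)$, and let a prime denote differentiation with respect to $\lambda t$. Then

$$y_i'=q_iy_i(1-y_i)\big(-\partial_iE-d_ix_i+e_i\big).$$

Since $|u|g'(u)\le1$, we have $q_iy_i(1-y_i)|x_i|\le1/\lambda$. By (5), eventually $e=O(\gamma)$. So eventually

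$$y'=Y(y)+O(\gamma+1/\lambda),\qquad Y_i=-q_iy_i(1-y_i)\partial_iE,$$

with a constant that is independent of $\lambda$ and of the trajectory. Note that $\nabla E^\top Y<0$ on $Q\setminus\mathcal K$.

We may assume that the closed $r$-balls about the points of $\mathcal K$ are disjoint. For small $\gamma+1/\lambda$, the speed $\|y'\|$ is uniformly bounded, and $E'$ is uniformly negative outside the $r/2$-balls. Each passage from distance $r/2$ to distance $r$ therefore lowers $E$ by at least a fixed $\beta>0$.

Choose $r'<r/2$ so that $E$ varies by at most $\beta/2$ on each closed $r'$-ball. Decrease $\gamma+1/\lambda$ so that $E'$ is uniformly negative outside these small balls. As $E$ is bounded, the output visits them at arbitrarily late times.

Suppose that after a visit the output reaches distance $r$ from the center of the visited ball. From its last exit from that ball before this happens, until its next entry into any small ball, $E$ drops by at least $\beta$. At that entry, $E$ is thus at least $\beta/2$ below its value at the original visit. This can occur only finitely often. ∎

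*Proof of Theorem 3.* The last assertion is Proposition 4. Let $r$, $\gamma$ and $1/\lambda$ be small, with Proposition 5 in force, and put $\mu=r+\gamma+1/\lambda$. All constants below depend only on $E$, $D$ and $\Lambda_0$. Let $y^\circ\in\mathcal K$ be the point near which the output eventually stays. Put $S=S(y^\circ)$, and let $J$ be its complement. Either set may be empty.

*Saturation.* For $j\in J$, put $x_j^\circ=-\partial_jE(y^\circ)/d_j\ne0$. Eventually

$$\dot x_j=-d_j(x_j-x_j^\circ)+O(\mu).$$

So $x_J$ eventually stays in the box $X=\{|x_j-x_j^\circ|\le|x_j^\circ|/2,\ j\in J\}$. Since $|y_j-y_j^\circ|<1/2$, we have $x_j^\circ>0$ if $y_j^\circ=1$, and $x_j^\circ<0$ if $y_j^\circ=0$. These are the KKT sign conditions at $y^\circ$. On $X$, the map $x_J\mapsto y_J$ differs from the constant $y_J^\circ$ by $O(1/\lambda)$ in the $C^1$ norm. In fact the difference is exponentially small.

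*A nearby equilibrium.* Use $(y_S,x_J)$ as unknowns near $(y_S^\circ,x_J^\circ)$, so that $x_i=g^{-1}(y_i)/(\lambda q_i)$ for $i\in S$. The equation $G=0$ is then a $C^1$ perturbation, of size $O(1/\lambda)$, of

$$\nabla_SE(y_S,y_J^\circ)=0,\qquad D_Jx_J+\nabla_JE(y_S,y_J^\circ)=0.$$

This system has the root $(y_S^\circ,x_J^\circ)$, at which its Jacobian is block triangular and invertible. Hence there is an equilibrium $x^*$ with $x_J^*\in X$ and $\|y^*-y^\circ\|=O(1/\lambda)$.

*Contraction.* Put

$$z=\Lambda_S(x_S-x_S^*),\qquad\xi=x_J-x_J^*,\qquad R=\|z\|+\|\xi\|.$$

Let $H=\nabla^2_{SS}E(y^\circ)$ and $P^\circ=\mathrm{diag}(y_i^\circ(1-y_i^\circ))_{i\in S}$. By the mean value theorem,

$$y_S-y_S^*=P^\circ z+O(\mu R),\qquad y_J-y_J^*=O(\mu R).$$

It follows that

$$G_S=-HP^\circ z+O(\mu R),\qquad G_J=-D_J\xi+O(\|z\|+\mu R).$$

Also $\|e\|\le2\gamma\|G\|=O(\mu R)$. With $A=(\Lambda_0)_SHP^\circ$, we obtain, for all late times,

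$$\dot z=\lambda\big(-Az+O(\mu R)\big),\qquad\dot\xi=-D_J\xi+O(\|z\|+\mu R).\tag{12}$$

The matrix $A$ is similar to $W^{1/2}HW^{1/2}$, where $W=(\Lambda_0)_SP^\circ$. It is therefore diagonalizable with real nonzero eigenvalues.

Let $R^*(t)=\sup_{u\ge t}R(u)$, which is finite, and let $h>0$. In an eigenbasis of $A$, integrate the first equation of (12) forward from $t$ for the positive eigenvalues. For the negative eigenvalues, integrate backward from $+\infty$, which is legitimate because $z$ is bounded. The factor $\lambda$ cancels in both integrals. For $\lambda\ge1$ this gives

$$\|z(u)\|\le C_1(\mathrm e^{-ch}+\mu)R^*(t),\qquad u\ge t+h.$$

Now integrate the second equation of (12) from $t+h$. After decreasing $c$ if necessary,

$$R^*(t+2h)\le C_2(\mathrm e^{-ch}+\mu)R^*(t).$$

Choose $h$, then $r$, and then $\gamma_0$ and $\lambda_0$, so that the factor is at most $1/2$ for $\gamma\le\gamma_0$ and $\lambda\ge\lambda_0$. As $\mathcal K$ is finite, one choice serves every $y^\circ$. Then $x(t)\to x^*$ with exponent at least $(\log2)/(2h)$.

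For $\lambda\le\lambda_0$ the loop gain is bounded. After a further decrease of $\gamma_0$, Theorem 1 covers these gains. ∎

## V. Examples

Both examples use $T=\log2$. Other values of $T$ follow by rescaling time.

**Example 1: no threshold serves all Hopfield networks.** Take

$$m=1,\quad n=3,\quad\eta=\eta_0=1,\quad\Phi(s)=-2s^2,\quad B=(1,1)^\top,\quad D_r=\mathrm{diag}(1,2).$$

Then (9) is a Hopfield network with one self-connection:

$$E=\frac2ps^2+(y_2+y_3)(\Theta-s),\qquad s=y_1-\tfrac12.$$

Here $\Pi(\zeta)=\zeta/2-2\sigma(\zeta)$. Let $\zeta_0$ be the positive root of $4\sigma(\zeta)=3\zeta$, so that $\Pi(\pm\zeta_0)=\mp\zeta_0$. Strict concavity of $\sigma$ on $[0,\infty)$ gives $0<\sigma'(\zeta_0)<3/4$. Hence $|\Pi'(\pm\zeta_0)|<1$, and (H1) holds with $\bar\zeta(0)=-\zeta_0$.

The function $w=\dot{\bar s}$ is positive on $(0,T)$ and satisfies $w(t+T)=-w(t)$. Therefore

$$\bar\rho_j(t)=\frac{\mathrm e^{-jt}}{1+\mathrm e^{-jT}}\int_{t-T}^t\mathrm e^{ju}w(u)\,\mathrm du,\qquad j=1,2.$$

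If both entries vanished at some $t\in[0,T]$, then $\int_{t-T}^t(\mathrm e^{2u}-\mathrm e^u)w(u)\,\mathrm du=0$. But both factors in the integrand have the sign of $u$, so the integral is positive. Since $\bar\rho(t+T)=-\bar\rho(t)$, this proves (H2).

By Proposition 2, for every sufficiently small $\gamma>0$ this network is oscillatory once $p$ is large. So the absolute stability of [3] does not survive rule (4), however small the fixed threshold.

**Example 2: a fixed cost whose threshold has order $1/\lambda$.** Take $m=2$, $n=4$, $B=D_r=I$, $\eta=p^{-1/2}$, $\eta_0=0$, and

$$\Phi(s)=-\tfrac14(s_1^4+s_2^4)+2s_1s_2(s_1^2-s_2^2)-\tfrac{19}2s_1^2s_2^2.$$

By homogeneity, the cost in (9) does not depend on $p$:

$$E=-\Phi(s)+y_3(\Theta-s_1)+y_4(\Theta-s_2).$$

The map $\Pi(\zeta)=\frac12(\zeta+\nabla\Phi(\zeta))$ commutes with the quarter turn and sends $(1,0)$ to $(0,1)$. It therefore has a cycle of length four. The product of its Jacobians at $(0,1)$ and $(1,0)$ is

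$$\begin{pmatrix}-9&-3\\-3&-1\end{pmatrix}\begin{pmatrix}-1&3\\3&-9\end{pmatrix}=0,$$

which proves (H1). The solution $\bar\zeta$ runs around the boundary of the square $|\zeta_1|+|\zeta_2|\le1$, and

$$\bar\rho(t)=\bar\zeta(t)-\int_0^\infty\mathrm e^{-u}\bar\zeta(t-u)\,\mathrm du.$$

The integral is an average that gives positive weight to every arc of the boundary. It lies in the interior of the square, and (H2) follows.

Put $\lambda=4p$. By Theorem 1 and Proposition 2, there are $c,C,\gamma_0>0$ such that the following holds for all large $\lambda$. Every trajectory converges when $\gamma\le c/\lambda$, and the network is oscillatory when $C/\lambda\le\gamma\le\gamma_0$. So the nondegeneracy hypothesis cannot be removed from Theorem 3. Here it fails at $y=(\frac12,\frac12,0,0)$.

## VI. Conclusion

Saturation does not force an exponentially small triggering threshold. The worst-case threshold is asymptotic to the reciprocal of the loop gain. For a fixed nondegenerate cost and proportional gains, the threshold need not shrink at all. We have not determined $\Gamma(\bar\kappa)$ at finite $\bar\kappa$, nor the best leading constant in a fixed dimension or for quadratic costs. An explicit value of $\gamma_0$ in Theorem 3 also remains to be found.
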